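# Objective Bayesian inference on skewness in two-piece regression with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubio and Yu proposed an improper prior for linear regression with two-piece errors and observed good coverage of its credible intervals in simulations with two covariates. We ask whether this survives when the number of covariates is a fixed fraction κ of the sample size, where maximum likelihood can be inconsistent. For uncensored responses, Gaussian covariates and a class of baselines that includes the normal, logistic and hyperbolic distributions, it does so for every κ < 1 and every true skewness. We prove a Bernstein–von Mises theorem for the intercept, scale and skewness. The limiting information is not the usual Fisher information, and we give it explicitly. Credible and prediction intervals have asymptotically exact coverage, and the posterior median is locally asymptotically minimax among all estimators. Under normal errors, the information about skewness has a closed form of order (1−κ)³.

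**Keywords:** Bernstein–von Mises theorem; marginal likelihood; noninformative prior; proportional asymptotics; two-piece distributions.

## 1. Introduction

Two-piece distributions add an interpretable skewness parameter to a symmetric error law. Rubio and Hong [1] used them in survival regression, with inference by maximum likelihood. Rubio and Yu [2] gave a Bayesian treatment with a flat prior on the regression coefficients. They established propriety of the posterior and supported its frequentist performance by simulation. Large-sample theory for these models is available without covariates [3] and with a fixed number of them [4]. In those settings, integrating the likelihood and maximising it agree to first order.

The two operations differ when the number p of covariates is proportional to the sample size n. For example, with normal errors and a normal baseline, any maximum likelihood estimate of σ² is at most the mean squared least squares residual. This tends to (1−κ)σ² when p/n → κ. Integrating against a flat prior yields instead the exact likelihood of the residuals, a classical remedy [5]. Its asymptotics are understood for Gaussian likelihoods [6] and for designs that split into independent strata (see [7] for skewed errors). With non-Gaussian errors and a dense design, it is a p-dimensional integral that does not factorise. Exactness does not imply asymptotic normality, since reducing the data can destroy local asymptotic normality [8].

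Two bodies of work come close to this problem. Normal and Laplace approximations in growing dimension [9–12] require p to be of smaller order than n. In the proportional regime, the known results describe the risk of estimators of the coefficients [13, 14], posterior marginals of the coefficients [15], and the log marginal likelihood up to an error o(n) [16, 17]. Credible intervals for a parameter of the error law require differences of this log-likelihood up to an error o(1). To our knowledge, no such result is available for non-Gaussian errors and a dense design.

We obtain this expansion for the prior of [2] and identify the information matrix. The proof uses the leave-one-out, or cavity, method [13, 18] and the approximate normality of random projections [19]. The required precision comes from showing that one observation has maximal correlation O(n^{−1/2}) with the whole coefficient vector. This bound combines the Poincaré and Cramér–Rao inequalities, in a spirit similar to [20].

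Section 2 introduces the error distributions and the information matrix. Section 3 states the results, Section 4 works out the normal case, and Section 5 discusses their scope. All proofs are in the Supplemental Material.

## 2. Background on two-piece distributions

We use the parameterisation of [21]. For $\theta=(\mu,\sigma,\gamma)\in\mathbb R\times\mathbb R_+\times(-1,1)$, let
$$
g_\theta(z)=\frac1\sigma f\Big(\frac{z-\mu}{\sigma(1+\gamma)}\Big)\mathbb 1(z<\mu)+\frac1\sigma f\Big(\frac{z-\mu}{\sigma(1-\gamma)}\Big)\mathbb 1(z\ge\mu).
$$
The baseline density satisfies the following condition.

**(A1)** $f=\exp(-\rho)$, where $\rho$ is even and twice continuously differentiable, and $\rho''$ is positive and bounded.

This covers the normal, logistic and symmetric hyperbolic distributions. For $\gamma\neq0$, the density $g_\theta$ has no second derivative at its mode.

The information matrix involves a smoothed version of $g_\theta$. For $u>0$, let $Y=e+\sqrt u\,Z$, where $e\sim g_\theta$ and $Z\sim N(0,1)$ are independent. Write $g_{\theta,u}$ for the density of $Y$, and put
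$$
\psi=-\partial_y\log g_{\theta,u},\qquad \bar{\mathbf s}=\nabla_\theta\log g_{\theta,u},\qquad t=\partial_u\log g_{\theta,u},\qquad J(u)=E\psi^2 .
$$
Inside expectations, these functions are evaluated at $Y$.

**Lemma 1.** *For each $\kappa\in(0,1)$, the equation $vJ(v)=\kappa$ has a unique solution $v>0$. At $u=v$, we have $Et^2<\kappa/(2v^2)$, and $E[\bar{\mathbf s}\bar{\mathbf s}^\top]$ is positive definite.*

The equation for $v$ is known from optimal M-estimation [14]. With all expectations taken at $u=v$, define
$$
I_\kappa(\theta)=E[\bar{\mathbf s}\bar{\mathbf s}^\top]+\frac{E[\bar{\mathbf s}\,t]\;E[\bar{\mathbf s}\,t]^\top}{\kappa/(2v^2)-Et^2}.\tag{1}
$$
The first term is the information in one error observed through Gaussian noise of known variance $v$. In the regression model, this noise represents uncertainty about the coefficients. The second term arises because its variance itself responds to $\theta$.

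## 3. Linear regression with many covariates

Consider the model
$$
y_j=\mathbf x_j^\top\beta+e_j,\qquad e_j\overset{\text{i.i.d.}}{\sim}g_\theta,\qquad j=1,\dots,n,
$$
where $\beta\in\mathbb R^p$ and $\mu$ plays the role of the intercept. The true value $\theta_0$ is fixed. The true coefficients $\beta_0$ are arbitrary and may vary with $n$. We assume:

**(A2)** The $\mathbf x_j$ are i.i.d. $N_p(0,\Sigma)$ and independent of the errors, with $\Sigma$ nonsingular and otherwise arbitrary. Moreover, $p/n\to\kappa\in(0,1)$.

**(A3)** The prior is $\pi(\beta,\mu,\sigma,\gamma)\propto\pi(\gamma)\sigma^{-q}$. Here $q\ge1$ is fixed, and $\pi(\gamma)$ is a probability density, continuous and positive at $\gamma_0$.

Condition (A3) includes the choice $q=1$, $\pi(\gamma)\propto(1-\gamma^2)^{-1/2}$ used in [2]. The posterior of $\theta$ depends on the data through
$$
\ell_n(\theta)=\log\int_{\mathbb R^p}\prod_{j=1}^n g_\theta(y_j-\mathbf x_j^\top\beta)\,d\beta .
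$$
Write $I=I_\kappa(\theta_0)$ and $\Delta_n=n^{-1/2}\nabla\ell_n(\theta_0)$. Conditions (A1)–(A3) are in force from now on.

**Theorem 1.** *We have $\Delta_n\to N_3(0,I)$ in distribution and, for every $M<\infty$,*
$$
\sup_{\|h\|\le M}\Big|\ell_n(\theta_0+h/\sqrt n)-\ell_n(\theta_0)-h^\top\Delta_n+\tfrac12h^\top Ih\Big|\to0\quad\text{in probability}.
$$

**Theorem 2.** *The total variation distance between the posterior law of $\sqrt n(\theta-\theta_0)$ and $N_3(I^{-1}\Delta_n,I^{-1})$ tends to zero in probability.*

The posterior therefore adjusts for the dimension automatically, and the user never has to compute (1). The next result concerns the coverage examined by simulation in [2].

**Corollary 1.** *Equal-tailed credible intervals for $\mu$, $\sigma$, $\gamma$, and $c^\top\beta$ for any nonrandom $c=c_n\ne0$, have frequentist coverage converging to their nominal level. The same holds for equal-tailed posterior predictive intervals for the response of a new, independent subject.*

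In an uncensored accelerated failure time model, the last statement applies to the survival time of a new patient.

Integrating out $\beta$ might appear to discard information that another method could use. In the minimax sense it does not.

**Corollary 2.** *Let $L\ge0$ be a bounded, continuous, even loss on $\mathbb R^3$ with convex sublevel sets, and put $\theta_h=\theta_0+h/\sqrt n$. Every estimator $\hat\theta_n$ based on the full data satisfies*
$$
\sup_{H}\,\liminf_{n\to\infty}\,\max_{h\in H}\,\sup_\beta\,E_{\beta,\theta_h}L\big(\sqrt n(\hat\theta_n-\theta_h)\big)\ \ge\ \int L\,dN_3(0,I^{-1}),
$$
*where $H$ ranges over the finite subsets of $\mathbb R^3$. The vector of posterior medians attains equality.*

Let $i_\kappa=1/(I^{-1})_{33}$ be the efficient information for $\gamma$. Let $B_{01}$ be the Bayes factor in favour of $\gamma=0$, with the same improper factor $\sigma^{-q}$ under both hypotheses.

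**Corollary 3.** *If $\gamma_0=0$, then $n^{-1/2}B_{01}\to\sqrt{i_\kappa}\,\phi(Z)/\pi(0)$ in distribution, where $Z$ is standard normal and $\phi$ is its density.*

## 4. The normal baseline

**Corollary 4.** *If $f=\phi$ and $\gamma_0=0$, then, with $\varrho=1-\kappa$,*
$$
i_\kappa=\frac2\pi\Big\{(1+2\varrho^2)\arcsin\varrho+3\varrho\sqrt{1-\varrho^2}-4\varrho\Big\}.
$$

As $\kappa\to0$ we recover the classical value $3-8/\pi$. As $\kappa\to1$ we have $i_\kappa\sim\frac{4}{3\pi}(1-\kappa)^3$. The information about $\sigma$ falls only by the factor $1-\kappa$, so counting residual degrees of freedom greatly overstates what the data say about skewness.

| $\kappa$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|---|
| $i_\kappa$ | 0.454 | 0.325 | 0.185 | 0.054 | 0.0067 |
| Relative interval length for $\gamma$ | 1 | 1.18 | 1.57 | 2.90 | 8.26 |
| Relative interval length for $\sigma$ | 1 | 1.05 | 1.15 | 1.41 | 2.00 |

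*Table 1. Normal errors: efficient information, and limiting lengths of credible intervals relative to the fixed-dimensional case.*

## 5. Discussion

The prior of [2] gives calibrated and efficient inference on the error distribution even when there are barely more observations than coefficients. No sparsity of $\beta_0$ is needed. By Corollary 2, the lengthening in Table 1 reflects the difficulty of the problem and cannot be removed, uniformly in $\beta$, by another method.

Three extensions are not proved here.

- Censoring breaks the translation invariance that makes $\ell_n$ an exact log-likelihood.
- The Laplace and Student-t baselines violate (A1), which we use to obtain a Poincaré inequality.
- Non-Gaussian covariates would require replacements for Lemma 4 and for our uses of rotation invariance.

## Supplemental Material

A linear change of $\beta$ reduces the problem to $\Sigma=\mathrm{Id}$. Fix a compact convex neighbourhood $\Theta_0$ of $\theta_0$ inside the parameter space. Constants $c,C>0$ and $o(1)$ terms are uniform over $\theta\in\Theta_0$, and $n$ is large.

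Put $V=-\log g_\theta$. By (A1), $V$ is convex, $V'$ is Lipschitz, $V''$ is bounded away from zero on bounded sets, and $c|z|-C\le V(z)\le C(1+z^2)$. With $b=1-\gamma\operatorname{sgn}(z-\mu)$ and $\omega=(z-\mu)/(\sigma b)$, the score is
$$
\mathbf s_\theta(z)=\Big(\frac{\rho'(\omega)}{\sigma b},\ \frac{\omega\rho'(\omega)-1}{\sigma},\ -\frac{|\omega|\rho'(\omega)}{b}\Big)^\top .
$$
Since $\rho'(0)=0$, it is locally Lipschitz in $(z,\theta)$, with $\|\partial_z\mathbf s_\theta\|\le C(1+|z|)$ and $\|\nabla_\theta\mathbf s_\theta\|\le C(1+z^2)$.

Its components are linearly independent. In a vanishing linear combination, setting $\omega=0$ eliminates the second coefficient. Dividing by $\rho'(\omega)$ and letting $\omega\to0$ then eliminates the first.

The family is differentiable in quadratic mean [22, Lemma 7.6]. Hence the laws of the data under $\theta_0$ and $\theta_0+h/\sqrt n$ are mutually contiguous.

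Call a function $F$ *regular* if it is locally Lipschitz and $F,F'$ are polynomially bounded, uniformly in $\theta$.

### S1. Proof of Lemma 1

For regular $F$, write $\bar F(y)=E[F(e)\mid Y=y]$. This agrees with the notation $\bar{\mathbf s}$. The conditional density of $e$ is proportional to $\exp\{-V(z)-(z-y)^2/(2u)\}$. It is strongly log-concave with mode between $\mu$ and $y$, so its moments grow polynomially in $y$. Derivatives of $\bar F$ are multiples of conditional cumulants. They are therefore polynomially bounded, locally uniformly in $u>0$.

Differentiation and integration by parts give
$$
\begin{gathered}
\overline{V'}=\psi,\qquad \hat e(y):=E[e\mid Y=y]=y-u\psi(y),\qquad \operatorname{Cov}(e,F(e)\mid Y)=u\bar F'(Y),\\
t=\tfrac12(\psi^2-\psi'),\qquad EF'(Y)=E[F(Y)\psi(Y)].
\end{gathered}\tag{2}
$$
Applying the last identity to $\psi$, $\psi^3$ and $\psi\psi'$ yields
$$
J=E\psi',\qquad 4Et^2=E[\psi^2\psi']+E\psi'^2,\qquad E[\psi\psi'']=E[\psi^2\psi']-E\psi'^2.\tag{3}
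$$
Both $\operatorname{Cov}(e,V'(e)\mid Y)$ and $\operatorname{Var}(e\mid Y)$ are positive, so $0<\psi'<1/u$.

The heat-flow identity $J'=-E\psi'^2$ [23] gives $(uJ)'=E[\psi'(1-u\psi')]>0$. Also,
$$
\frac{u}{u+\operatorname{Var}e}\le uJ(u)\le\min\{1,\ uEV'(e)^2\}.
$$
Thus $uJ(u)$ increases from 0 to 1, and $v$ exists and is unique. By (3), $4Et^2<2J(v)/v=2\kappa/v^2$.

Finally, Gaussian convolution is injective on integrable functions. The components of $\bar{\mathbf s}$ thus inherit linear independence from those of $\mathbf s_\theta$. ∎

### S2. The errors given the residuals

For $N\in\{n-1,n\}$, let $X_N$ be the design matrix of the first $N$ observations. Decompose their error vector as $\mathbf e=\mathbf r_N+X_Nw_N$, with $\mathbf r_N$ orthogonal to the columns of $X_N$. The residual $\mathbf r_N$ is observable.

Let $\mathcal G_N=\sigma(X_N,\mathbf r_N)$. Under $\theta$, the conditional law of $w_N$ given $\mathcal G_N$ is
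$$
\nu_\theta(dw)\propto \exp\{-U(w)\}\,dw,\qquad U(w)=\sum_{j\le N}V(r_{N,j}+\mathbf x_j^\top w).
$$
For $N=n$, the normalising constant is $\exp\ell_n(\theta)$. Up to a term free of $\theta$, $\ell_n$ is therefore the exact log-likelihood of $(X_n,\mathbf r_n)$.

Let $\mathcal E_N\in\mathcal G_N$ be the event on which $\|\mathbf r_N\|\le C_0\sqrt n$, $\|X_N\|\le C_0\sqrt n$, and
$$
\sum_{j\in\mathcal J}\mathbf x_j\mathbf x_j^\top\succeq c_0n\,\mathrm{Id}\quad\text{for all }\mathcal J\subset\{1,\dots,N\}\text{ with }|\mathcal J|\ge(1-\eta)n.\tag{4}
$$
Then $\mathcal E_n\subset\mathcal E_{n-1}$.

For $m\ge p$, the singular values of an $m\times p$ standard Gaussian matrix lie within $\sqrt p+z$ of $\sqrt m$ with probability at least $1-2\exp(-z^2/2)$ [24]. The number of sets $\mathcal J$ grows at an exponential rate that vanishes as $\eta\to0$. A union bound and the law of large numbers give $P_\theta(\mathcal E_n)\to1$ for suitable $\eta,c_0,C_0$.

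Fix a vector $a$ and put $s=a^\top\mathbf s_\theta$. Define
$$
S_N=\sum_{j\le N}s(e_j),\qquad \tilde w_N=w_N-E[w_N\mid\mathcal G_N],\qquad v_N=E[\|\tilde w_N\|^2\mid\mathcal G_N].
$$

**Lemma 2.** *On $\mathcal E_N$, for every $\theta\in\Theta_0$ and every locally Lipschitz $\varphi$,*
$$
\operatorname{Var}_{\nu_\theta}\varphi\le \frac Cn\,\nu_\theta(\|\nabla\varphi\|^2).\tag{5}
$$
*Moreover, $c\le v_N\le C$. The variables $\|w_N\|$, $n^{-1/2}(S_N-\nu_\theta S_N)$ and $n^{1/2}(\|\tilde w_N\|^2-v_N)$ are bounded in every $L^k(\nu_\theta)$.*

*Proof.* Convexity gives $U(w)\le U(0)+w^\top\nabla U(w)$, and integration by parts gives $\nu_\theta(w^\top\nabla U)=p$. Hence $\nu_\theta U\le Cn$, and so $\nu_\theta\|\mathbf e\|_1\le C_1n$.

The convex set $\mathcal C=\{w:\|\mathbf r_N+X_Nw\|_1\le2C_1n\}$ has probability at least $1/2$. On it, at most $\eta n/2$ errors exceed $4C_1/\eta$ in absolute value. By (4), $\nabla^2U\succeq cn\,\mathrm{Id}$ almost everywhere on $\mathcal C$. The Brascamp–Lieb inequality [25] then gives (5) for $\nu_\theta(\cdot\mid\mathcal C)$.

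Two log-concave laws at total variation distance at most $1/2$ have Poincaré constants within a universal factor of each other [26, Theorems 1.5 and 5.5]. This proves (5).

Apply (4) to the coordinates of $X_Nw$ that are at most $2\|X_Nw\|_1/(\eta n)$ in absolute value. This gives $\|X_Nw\|_1\ge cn\|w\|$, so $\nu_\theta\|w\|\le C$.

Applied to powers of a function, (5) yields $\|\varphi-\nu_\theta\varphi\|_{L^k}\le C_kn^{-1/2}\|\nabla\varphi\|_{L^k}$ for $k\ge2$. The moment bounds follow, since $\|\nabla S_N\|+\|\nabla U\|\le Cn(1+\|w\|)$. Finally, $p=\nu_\theta(\tilde w_N^\top\nabla U)\le Cn\sqrt{v_N}$. ∎

### S3. Adding one observation

In this section we work on $\mathcal E_{n-1}$. Write $\mathsf E$ for expectation given $\mathcal G_{n-1}$, and $\langle\cdot\rangle$ for expectation given $\mathcal G_n$. Abbreviate $e=e_n$, $\mathbf x=\mathbf x_n$, $\tilde w=\tilde w_{n-1}$ and $u=v_{n-1}$. Put
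$$
R=e-\mathbf x^\top\tilde w,\qquad A=S_{n-1}-\mathsf ES_{n-1},\qquad B=\|\tilde w\|^2-u .
$$
Modulo the columns of $X_n$, the full error vector equals $(\mathbf r_{n-1},\,e-\mathbf x^\top w_{n-1})$. Hence $\mathcal G_n=\sigma(\mathcal G_{n-1},\mathbf x,R)$. Given $\mathcal G_{n-1}$, the variables $\tilde w$, $\mathbf x$ and $e$ are independent.

**Lemma 3.** *If $F$ is regular and $\varphi=\varphi(\tilde w)$ has $\mathsf E\varphi=0$, then $\mathsf E\langle\varphi F(e)\rangle^2\le C_Fn^{-1}\mathsf E\varphi^2$.*

*Proof.* For bounded $\xi=\xi(\mathbf x,R)$, let
$$
\Psi(\tilde w)=\mathsf E[F(e)\xi\mid\tilde w]=E_{\mathbf x}\int\xi(\mathbf x,y)\,(Fg_\theta)(y+\mathbf x^\top\tilde w)\,dy .
$$
Then $\nabla\Psi=\mathsf E[\xi\,\mathbf x\,(F'-FV')(e)\mid\tilde w]$. The Cauchy–Schwarz inequality in each unit direction gives
$$
\|\nabla\Psi\|^2\le E[(F'-FV')(e)^2]\;\mathsf E[\xi^2\mid\tilde w].
$$
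By (5),
$$
|\mathsf E[\varphi F(e)\xi]|^2=|\mathsf E[\varphi\Psi]|^2\le C_Fn^{-1}\,\mathsf E\varphi^2\;\mathsf E\xi^2 .
$$
Taking the supremum over $\xi$ proves the claim. ∎

In particular, $\langle AF(e)\rangle$ is bounded in $L^2$, although $A$ is of order $\sqrt n$.

**Lemma 4.** *Let $F,F_1,F_2$ be regular. Put $\xi=\langle F_1(e)\rangle\langle F_2(e)\rangle$ and $G=\bar F_1\bar F_2$, with smoothing variance $u$. Uniformly on $\mathcal E_{n-1}$,*
$$
\begin{aligned}
\mathsf E[F(e)\xi]&=E[F(e)G(Y)]+o(1),\\
\mathsf E[AF(e)\xi]&=\tfrac12\,\mathsf E[AB]\;E[F(e)G''(Y)]+o(1).
\end{aligned}
$$

*Proof.* By Bayes' formula, $\langle F(e)\rangle=Q_F(\mathbf x,R)/Q_1(\mathbf x,R)$, where
$$
Q_F(\mathbf x,y)=\mathsf E[(Fg_\theta)(y+\mathbf x^\top\tilde w)\mid\mathbf x].
$$
Let $\tilde w'$ be a conditionally independent copy of $\tilde w$. By Lemma 2, $\mathsf EB^2$ and $\mathsf E(\tilde w^\top\tilde w')^2$ are $O(1/n)$. Given these two vectors, $(\mathbf x^\top\tilde w,\mathbf x^\top\tilde w')$ is centred Gaussian. Its covariance matrix differs from $u\,\mathrm{Id}$ by $O(n^{-1/2})$ in $L^2$.

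Since $Fg_\theta$ is bounded and Lipschitz, computing two moments gives
$$
\sup_y\,E_{\mathbf x}\big|Q_F(\mathbf x,y)-\bar F(y)g_{\theta,u}(y)\big|^2=o(1).
$$
The conditional density of $R$ given $\mathbf x$ is $Q_1\le\sup g_\theta$. All moments of $R$ are bounded, and $g_{\theta,u}$ is bounded below on compact sets. Thus $\langle F(e)\rangle-\bar F(R)\to0$ in probability. Both terms have bounded moments of all orders, so the convergence holds in every $L^k$. Applying this to $F_1$ and $F_2$ gives $\mathsf E(\xi-G(R))^2=o(1)$.

We may therefore replace $\xi$ by $G(R)$ in both expectations. For the second one, the error is $\mathsf E[\langle AF(e)\rangle(\xi-G(R))]$, which is $o(1)$ by Lemma 3.

Next,
$$
\mathsf E[F(e)G(R)\mid\tilde w]=\Gamma(u+B),\qquad\text{where }\Gamma(z)=E[F(e)G(e+\sqrt zZ)].
$$
We have $\Gamma'(u)=\frac12E[F(e)G''(Y)]$, and $\Gamma''$ is polynomially bounded on $[0,\infty)$. Expand $\Gamma$ at $u$ and use $\mathsf EA=\mathsf EB=0$. By Lemma 2, the remainders in the two formulas are $O(n^{-1})$ and $O(n^{-1/2})$. ∎

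### S4. The observed information

**Proposition 1.** *If $\theta_n\to\theta_0$, then $n^{-1}\nabla^2\ell_n(\theta_n)\to-I$ in probability under $\theta_n$. On $\mathcal E_n$, we have $\sup_{\Theta_0}\|\nabla^2\ell_n\|\le Cn$.*

*Proof.* The integrand defining $\ell_n$ has a locally Lipschitz gradient in $\theta$. For each $\theta$, it is twice continuously differentiable there for almost every $\beta$. Dominated convergence shows that $\ell_n$ is $C^2$, with
$$
\frac1n a^\top\nabla^2\ell_n(\theta)\,a=\nu_\theta\Big(\frac1n\sum_j a^\top\nabla^2_\theta\log g_\theta(e_j)\,a\Big)+\frac1n\operatorname{Var}_{\nu_\theta}S_n.\tag{6}
$$
Lemma 2 gives the uniform bound.

Now take $\theta=\theta_n$. By the law of large numbers in $L^1$ and Jensen's inequality, the first term in (6) is $-Es^2+o_P(1)$. To treat the second, define
$$
K_N=\operatorname{Cov}(S_N,\|\tilde w_N\|^2\mid\mathcal G_N),\qquad W_N=\frac1n\operatorname{Var}(S_N\mid\mathcal G_N),\qquad T_N=(v_N,K_N,W_N).
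$$
By Lemma 2, $T_N$ is bounded on $\mathcal E_N$. Below, $\operatorname{Cov}_n$ and $\operatorname{Var}_n$ are conditional on $\mathcal G_n$.

*Step 1: $T_n-T_{n-1}\to0$ in probability.* Put $\delta=\langle\tilde w\rangle$. Since $w_n-w_{n-1}$ is $\mathcal G_n$-measurable, $\tilde w_n=\tilde w-\delta$. Therefore
$$
\begin{aligned}
v_n&=u+\langle B\rangle-\|\delta\|^2,\\
K_n&=\operatorname{Cov}_n(A+s(e),B)-2\operatorname{Cov}_n(S_n,\delta^\top\tilde w_n),\\
W_n&=n^{-1}\operatorname{Var}_n(A+s(e)).
\end{aligned}
$$
Apply Lemma 3 with $F=1$. Used on each coordinate of $\tilde w$, it gives $\mathsf E\|\delta\|^2\le C/n$. It also gives
$$
\langle A\rangle=O_P(1),\qquad \langle AB\rangle=K_{n-1}+o_P(1),\qquad \langle A^2/n\rangle=W_{n-1}+o_P(1).
$$
On $\mathcal E_n$, Lemma 2 bounds the last covariance in $K_n$ by $C\|\delta\|$. The remaining terms vanish because $\mathsf EB^2=O(1/n)$ and $Es^2\le C$.

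*Step 2: three exact identities.* Define
$$
\zeta_j=\Big(\operatorname{Cov}_n(e_j,V'(e_j)),\ \ \langle V'(e_j)\rangle\operatorname{Cov}_n(S_n,e_j),\ \ \operatorname{Cov}_n(S_n,s(e_j))\Big).
$$
We have $e_j-\langle e_j\rangle=\mathbf x_j^\top\tilde w_n$ and $\nabla U=\sum_jV'(e_j)\mathbf x_j$. The first components therefore sum to $\langle\tilde w_n^\top\nabla U\rangle=p$. The second components sum to $\langle\nabla U\rangle^\top\operatorname{Cov}_n(S_n,w_n)$, which is zero because $\langle\nabla U\rangle=0$. Hence
$$
\frac1n\sum_j\zeta_j=\Big(\frac pn,\ 0,\ W_n\Big).\tag{7}
$$

*Step 3: the conditional mean of $\zeta_n$.* We claim that $\mathsf E\zeta_n=\Lambda(T_{n-1})+o(1)$ on $\mathcal E_{n-1}$, where
$$
\Lambda(u,K,W)=\Big(uJ(u),\ \ 2uE[\bar st]-K\{J(u)-2uEt^2\},\ \ Es^2-E\bar s^2-KE[\bar st]\Big).
$$
The first component follows from Lemma 4 and (2).

The second component of $\mathsf E\zeta_n$ equals $\mathsf E[(A+s(e))(e-\langle e\rangle)\langle V'(e)\rangle]$. By Lemma 4 and (2), the part containing $s(e)$ is
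$$
uE[\bar s'\psi]+o(1)=2uE[\bar st]+o(1).
$$
Up to $o(1)$, the part containing $A$ is $K_{n-1}$ times
$$
\tfrac12E[\hat e\psi''-(\hat e\psi)'']=-E[(1-u\psi')\psi']+\tfrac u2E[\psi\psi'']=-J(u)+2uEt^2,
$$
where the last equality uses (3).

The third component equals $\mathsf E[(A+s(e))(s(e)-\langle s(e)\rangle)]$. Lemma 4 and the identity $\frac12E\bar s''=E[\bar st]$ give the stated expression.

*Step 4: identification of the limit.* By Lemma 3 and Hölder's inequality, $\zeta_n\mathbb 1_{\mathcal E_{n-1}}$ is bounded in $L^{3/2}$. Let $\chi$ be bounded and Lipschitz. Both $T_n$ and $\mathcal E_n$ are symmetric in the observations. Exchangeability and Steps 1 and 3 give
$$
\begin{aligned}
E\Big[\chi(T_n)\,\mathbb 1_{\mathcal E_n}\frac1n\sum_j\zeta_j\Big]
&=E[\chi(T_n)\,\mathbb 1_{\mathcal E_n}\zeta_n]\\
&=E[\chi(T_{n-1})\,\mathbb 1_{\mathcal E_{n-1}}\zeta_n]+o(1)\\
&=E[\chi(T_{n-1})\,\mathbb 1_{\mathcal E_{n-1}}\Lambda(T_{n-1})]+o(1).
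\end{aligned}
$$
The map $\Lambda$ is jointly continuous in its arguments and in $\theta$, by dominated convergence. Since $\chi$ is arbitrary, (7) shows that every subsequential weak limit $T=(u,K,W)$ of $T_n$ satisfies $\Lambda(T)=(\kappa,0,W)$ almost surely, at $\theta_0$.

By Lemma 1, these equations have the unique solution
$$
u=v,\qquad K=\frac{E[\bar st]}{\kappa/(2v^2)-Et^2},\qquad W=Es^2-a^\top Ia .
$$
Thus (6) converges in probability to $-a^\top Ia$, for every $a$. ∎

### S5. Proof of Theorem 1

For fixed $h$, Taylor's formula gives
$$
\ell_n(\theta_0+h/\sqrt n)-\ell_n(\theta_0)=h^\top\Delta_n+\int_0^1(1-z)\,\frac{h^\top\nabla^2\ell_n(\theta_0+zh/\sqrt n)\,h}{n}\,dz .
$$
By Proposition 1 and contiguity, the fraction tends to $-h^\top Ih$ in probability under $\theta_0$, for each $z$. It is bounded on $\mathcal E_n$, so the integral tends to $-\frac12h^\top Ih$. On $\mathcal E_n$, the remainder in the theorem is Lipschitz on bounded sets of $h$, uniformly in $n$. The convergence is therefore uniform on such sets.

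The sequence $\Delta_n=E[n^{-1/2}\sum_j\mathbf s_{\theta_0}(e_j)\mid\mathcal G_n]$ is bounded in $L^2$. Let $\Delta$ be a subsequential weak limit. Since $\ell_n$ is an exact log-likelihood, contiguity and Le Cam's first lemma [22, Lemma 6.4] give
$$
E\exp\big(h^\top\Delta-\tfrac12h^\top Ih\big)=1\quad\text{for all }h.
$$
Hence $\Delta\sim N_3(0,I)$. ∎

### S6. Proof of Theorem 2

Put $L_n(\theta)=\exp\{\ell_n(\theta)-\ell_n(\theta_0)\}$. By Theorem 1 and continuity of the prior, it suffices to show that
$$
\mathcal R_{n,M}=n^{3/2}\int_{\|\theta-\theta_0\|>M/\sqrt n}L_n(\theta)\,\sigma^{-q}\pi(\gamma)\,d\theta
$$
tends to zero in probability as $n\to\infty$ and then $M\to\infty$.

*Step 1: identification by cumulants.* Let $m(\gamma)$, $\tau(\gamma)$ and $\lambda_k(\gamma)$, $k\ge3$, be the mean, standard deviation and standardised cumulants of $g_{(0,1,\gamma)}$. The moments are polynomials in $\gamma$, so these functions are smooth on $[-1,1]$.

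Each law has exponential tails and is determined by its moments. The mass to the left of its mode is $(1+\gamma)/2$. Hence the sequence $(\lambda_k)$ determines $\gamma\in[-1,1]$.

Suppose that $\lambda_k'(\gamma_0)=0$ for every $k$. Then the score for varying $\gamma$ at fixed mean and variance is orthogonal to all polynomials, and so vanishes. This contradicts linear independence of the scores. By compactness, some finite vector $\lambda=(\lambda_3,\dots,\lambda_{k_0})$ satisfies
$$
\|\lambda(\gamma)-\lambda(\gamma_0)\|\ge c|\gamma-\gamma_0|\quad\text{on }[-1,1].\tag{8}
$$

*Step 2: preliminary estimators.* Fit least squares with an intercept. Let $\hat m$ be the fitted intercept, and let $\hat c_k$ be the sample cumulants of the residual vector $\hat{\mathbf r}$. With $\kappa_n=p/(n-1)$, put
$$
\hat\tau^2=\frac{\hat c_2}{1-\kappa_n},\qquad \hat\lambda_k=\frac{\hat c_k}{(1-\kappa_n)^k\hat\tau^k}.
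$$
These statistics are $\mathcal G_n$-measurable. Under $\theta$, the triple $(\hat m,\hat\tau,\hat\lambda)$ is distributed as $(\mu+\sigma m_*,\sigma\tau_*,\lambda_*)$, where the starred variables are its values under $(0,1,\gamma)$.

Let $\epsilon_*$ be the distance from $(m_*,\tau_*,\lambda_*)$ to $(m,\tau,\lambda)(\gamma)$. We claim that, uniformly in $\gamma$,
$$
P(\epsilon_*\ge z)\le C(\sqrt n\,z)^{-4},\qquad 0<z\le1.\tag{9}
$$
Given $X_n$, the difference $m_*-m(\gamma)$ is a linear form in the centred errors. Its squared coefficient norm is $1/(nb_1)$, with $b_1\sim\mathrm{Beta}(\frac{n-p}2,\frac p2)$. It is therefore $O(n^{-1/2})$ in $L^4$.

For the residuals, let $\mathbf e^c$ be the error vector centred at its sample mean. Rotation invariance gives
$$
\hat{\mathbf r}=b_2\,\mathbf e^c+\sqrt{b_2(1-b_2)}\,\|\mathbf e^c\|\,\mathbf u .
$$
Given $\mathbf e$, here $b_2\sim\mathrm{Beta}(\frac{n-1-p}2,\frac p2)$, and $\mathbf u$ is independent of $b_2$ and uniform on the unit sphere orthogonal to $\mathbf 1$ and $\mathbf e$.

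Represent $\mathbf u$ as the normalised projection of a standard Gaussian vector $(Z_j)$. Then $\hat{\mathbf r}$ is at Euclidean distance $O(1)$, in every $L^k$, from the vector with i.i.d. entries
$$
(1-\kappa_n)(e_j-m(\gamma))+\sqrt{\kappa_n(1-\kappa_n)}\,\tau(\gamma)Z_j .
$$
These entries have variance $(1-\kappa_n)\tau^2$ and higher cumulants $(1-\kappa_n)^k\tau^k\lambda_k$. The sample moments of $\hat{\mathbf r}$ are consequently within $O(n^{-1/2})$, in $L^4$, of the moments of these entries. Our estimators are smooth functions of the sample moments near those values. This proves (9). Also, $\tau_*\le C\|\mathbf e\|/\sqrt n$ has bounded moments of every positive order.

*Step 3: the tail integral.* Let $\Omega$ be the event that $(\hat m,\hat\tau,\hat\lambda)$ is within $D/\sqrt n$ of
$$
\big(\mu_0+\sigma_0m(\gamma_0),\ \sigma_0\tau(\gamma_0),\ \lambda(\gamma_0)\big).
$$
By (9), $P_{\theta_0}(\Omega)$ is as close to one as desired when $D$ is large.

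Suppose that $\Omega$ occurs under $\theta$. By (8) and the relations $\sigma=\hat\tau/\tau_*$ and $\mu=\hat m-\sigma m_*$, either $\epsilon_*\ge c$ or $\|\theta-\theta_0\|\le C(\epsilon_*+D/\sqrt n)$. For large $M$ and $n\ge M^2$, the condition $\|\theta-\theta_0\|>M/\sqrt n$ therefore forces
$$
\epsilon_*\ge c\max\{M/\sqrt n,\ |\gamma-\gamma_0|\}.
$$
For fixed starred variables, the integral of $\sigma^{-q}$ over the pairs $(\mu,\sigma)$ compatible with $\Omega$ is at most $C_D\tau_*^{q-1}/n$. Moreover, $E_{\theta_0}[\mathbb 1_\Omega L_n(\theta)]=P_\theta(\Omega)$. Fubini's theorem, the Cauchy–Schwarz inequality and (9) now give
$$
E_{\theta_0}[\mathbb 1_\Omega\mathcal R_{n,M}]\le C_D\sqrt n\int\frac{\pi(\gamma)\,d\gamma}{\max\{M,\sqrt n|\gamma-\gamma_0|\}^2}\le C_D\Big(\frac1M+\frac1{\sqrt n}\Big).
$$
The last inequality uses that $\pi$ is integrable and bounded near $\gamma_0$. ∎

### S7. Proofs of the corollaries

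*Corollary 1.* The statement for $\mu$, $\sigma$ and $\gamma$ follows from Theorems 1 and 2.

Let $\hat\beta=(X_n^\top X_n)^{-1}X_n^\top\mathbf y$. Given $\theta$, the posterior of $\beta$ is the law of $\hat\beta-w$ with $w\sim\nu_\theta$. Also, $\beta_0=\hat\beta-w_n$, and $w_n$ has conditional law $\nu_{\theta_0}$. Credible intervals for $c^\top\beta$ and predictive intervals would thus have exact coverage if $\theta_0$ were known. It remains to show that averaging over $\theta$ changes the relevant distribution functions by $o_P(1)$, uniformly.

Let $\bar\nu$ be the mixture of $\nu_\theta$ over the posterior conditioned on $\|\theta-\theta_0\|\le M/\sqrt n$. Take 1-Lipschitz functions $\varphi_1,\dots,\varphi_p$ and put $\varphi(w)=\sum_k\varphi_k(\sqrt n\,w^{(k)})$, where $w^{(k)}$ denotes a coordinate. On $\mathcal E_n$, Lemma 2 gives
$$
\|\nabla_\theta\,\nu_\theta(\varphi)\|=\Big\|\operatorname{Cov}_{\nu_\theta}\Big(\varphi,\sum_j\mathbf s_\theta(e_j)\Big)\Big\|\le C\sqrt{pn}.
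$$
Hence the $p$ Wasserstein-1 distances between the laws of $\sqrt n\,w^{(k)}$ under $\bar\nu$ and $\nu_{\theta_0}$ sum to at most $CM\sqrt p$. By rotation invariance of the covariates, the corresponding distance for $\sqrt n\,c^\top w$ has expectation at most $CM/\sqrt p$ on $\mathcal E_n$, for each unit vector $c$.

The density of $\sqrt n\,c^\top w$ under $\nu_{\theta_0}$ is bounded by
$$
n^{-1/2}\,\nu_{\theta_0}|c^\top\nabla U|\le n^{-1/2}\{\nu_{\theta_0}(c^\top\nabla^2U\,c)\}^{1/2}\le C .
$$
So the Kolmogorov distance also tends to zero in probability. Letting $M\to\infty$ and using Theorem 2 proves the claim for $c^\top\beta$.

For prediction, apply this with $c$ equal to the direction of the new covariate vector, which is independent of the sample. Then use that $g_\theta\to g_{\theta_0}$ in total variation as $\theta\to\theta_0$. ∎

*Corollary 2.* The data are equivalent to $(X_n,\mathbf r_n,\beta+w_n)$. Bound the supremum over $\beta$ from below by the average over $\beta\sim N(0,k_n^2\,\mathrm{Id})$. If $k_n$ grows fast enough, replacing $\beta+w_n$ by $\beta$ changes the joint law by $o(1)$ in total variation, uniformly on $\Theta_0$.

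The estimator then becomes a randomised estimator based on $(X_n,\mathbf r_n)$. By Theorem 1, this experiment is locally asymptotically normal with information $I$. The local asymptotic minimax theorem [27, Theorem 3.11.5] gives the stated bound.

By Theorem 2, the posterior medians satisfy $\sqrt n(\hat\theta_n-\theta_0)=I^{-1}\Delta_n+o_P(1)$. Their law does not depend on $\beta$, so Le Cam's third lemma gives equality. ∎

*Corollary 3.* The argument of S6 also applies with $\gamma$ fixed at $0$ and with $n$ in place of $n^{3/2}$. Both marginal likelihoods can therefore be computed by integrating the expansion of Theorem 1. It follows that $\pi(0)B_{01}/\sqrt n$ differs by $o_P(1)$ from the density of $N((I^{-1}\Delta_n)_3,\,1/i_\kappa)$ at zero. Finally, $\sqrt{i_\kappa}\,(I^{-1}\Delta_n)_3\to N(0,1)$ in distribution. ∎

*Corollary 4.* By equivariance, take $\theta_0=(0,1,0)$. Then $v=\kappa/(1-\kappa)$ and $\mathbf s(z)=(z,\ z^2-1,\ -z|z|)^\top$.

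The first and third components of $\bar{\mathbf s}$ are odd, while the second component and $t$ are even. Hence $\sigma$ is orthogonal to $(\mu,\gamma)$, and the second term of (1) affects only $I_{22}$, which equals $2\varrho$.

Two conditionally independent copies $e,e'$ of the error given $Y$ are standard normal with correlation $\varrho$. Thus
$$
I_{11}=\varrho,\qquad I_{13}=-\varrho\sqrt{8/\pi},\qquad I_{33}=E\big[e|e|\,e'|e'|\big].
$$
The last expression vanishes at $\varrho=0$. By Gaussian integration by parts, its derivative in $\varrho$ is
$$
4E|ee'|=\frac8\pi\Big(\varrho\arcsin\varrho+\sqrt{1-\varrho^2}\Big).
$$
Integrating and subtracting $I_{13}^2/I_{11}=8\varrho/\pi$ gives the formula. ∎
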